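# Sobolev Parametrisations and Tangent Cones for Maximal Monotone Operators in UMD Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is shown that a Sobolev form of Minty's parametrisation holds in every UMD space, and so in $L^p$ for $1<p<\infty$. If $Y$ is UMD and $T$ is maximal monotone on $\mathbb R^d\times Y$, then the map $(s,y;s^*,y^*)\mapsto s+s^*$ from the graph of $T$ to $\mathbb R^d$ has an $H^1$ right inverse over every ball. This property characterises UMD spaces: if $X$ is not UMD, some maximal monotone operator on $\mathbb R^2\times\ell_2(X)$ admits no $W^{1,1}$ right inverse over any disc. In a UMD space, any two points of a maximal monotone graph are joined within it by a curve of length comparable to their distance. At a dense set of points, the tangent cone contains a linear subspace which passes Minty's test for maximality against all vectors of a separable Hilbert space, continuously embedded and fixed in advance. Outside Hilbert space we do not prove maximality against all vectors.

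*Mathematics Subject Classification:* 47H05, 49J53, 46B09, 46E40.
*Keywords:* maximal monotone operators, tangent cones, Minty parametrisation, UMD spaces.

## 1 Introduction

The differential theory of maximal monotone operators in Hilbert space rests on Minty's theorem [13], by which the graph $M$ of such an operator is a Lipschitz manifold with coordinate $x+x^*$. When the space is separable, the parametrisation is Gâteaux differentiable on a dense set, by Mignot [12]. At the corresponding points the tangent cone to $M$ is a maximal monotone linear subspace. See [16, 1] for the use of this principle in second order analysis.

Eberhard and Borwein [7] studied the tangent cone $T_M(m)$ and its polar in reflexive Banach spaces, by means of the Fitzpatrick function [8]. Their derivative formulae assume a strong form of proto-differentiability, and they ask when $T_M(m)$ is maximal monotone. Behind this question lies a more basic one: does $M$ have many tangent vectors anywhere? Rockafellar's extension of Minty's theorem [14] gives no answer, since the duality map can turn straight lines into nowhere rectifiable curves (Example 4). For subdifferentials one may work with the underlying convex function, as in [5, 2]. Wang [18] has recently characterised the separable spaces on which continuous convex functions are densely twice Gâteaux differentiable. For an arbitrary maximal monotone operator on $L^p$, $p\ne2$, we know of no earlier result which provides even a nonconstant rectifiable curve in the graph.

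In this paper we replace the duality map by a nonlocal operator which respects derivatives, and we identify the geometry that this requires. Recall that $X$ is a *UMD space* if martingale difference sequences in $L^2(X)$ are uniformly unconditional. The Lebesgue, Sobolev and Schatten spaces with exponent $1<p<\infty$ are examples. For an operator on $\mathbb R^d\times Y$ with graph $M$, define the *Minty map*

$$\pi:M\to\mathbb R^d,\qquad \pi(s,y;s^*,y^*):=s+s^*.$$

A *section* over an open set $U\subseteq\mathbb R^d$ is a function $\sigma$ with $\sigma(p)\in M$ and $\pi(\sigma(p))=p$ for almost every $p\in U$. Our main result, Theorem 18, is that the following are equivalent for a Banach space $X$:

- $X$ is UMD;
- for every $d$, every maximal monotone operator on $\mathbb R^d\times\ell_2(X)$ has an $H^1$ section over every ball;
- every maximal monotone operator on $\mathbb R^2\times\ell_2(X)$ has a $W^{1,1}$ section over some disc.

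The method also applies to maximal monotone sets $M\subseteq X\times X^*$ with $X$ UMD, without any splitting of $X$. For each $H^1$ map $\ell$ from a finite dimensional torus to $X\times X^*$, Theorem 10 gives an $H^1$ map $\sigma$ with values in $M$ such that

$$\|\sigma-\ell\|_{L^2}\le C\|\operatorname{dist}(\ell,M)\|_{L^2},\qquad \|\nabla\sigma\|_{L^2}\le C\|\nabla\ell\|_{L^2}.$$

It follows that the length metric of $M$ is equivalent to the norm metric (Corollary 12).

On an infinite dimensional torus we obtain an extension of Mignot's theorem. Fix a separable Hilbert space $\mathcal H$ continuously embedded in $X\times X^*$; when $X$ is separable, $\mathcal H$ may be taken dense. For a dense set of $m\in M$, the cone $T_M(m)$ contains a closed linear monotone subspace $L$ whose Fitzpatrick function dominates the duality pairing on $\mathcal H+L$. At these points

$$T_M(m)\cap(\mathcal H+L)\ \text{ is monotone},\qquad T_M(m)^\circ\cap\mathcal H\subseteq\{(x,x^*)\mid\langle x,x^*\rangle\le0\}$$

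(Theorem 13 and Corollary 14). For a separable Hilbert space $X$ one may take $\mathcal H=X\times X^*$, and the full conclusion of Mignot's theorem is recovered. In other spaces this is a partial answer to the question of [7].

The operator which replaces the duality map is the subdifferential of the *available storage*, in the sense of Willems [19], of a controlled heat equation. The UMD property enters through maximal regularity for that equation. For the converse we symmetrise a martingale and transplant it to rapidly oscillating functions, a device which goes back to Bourgain [3]. The closest earlier link between UMD and the duality pairing that we know is due to Kalton, Konyagin and Veselý [10], who showed that the pairing is delta-convex exactly in UMD spaces.

## 2 Functions with Values in the Graph of $T$

All spaces are real unless complexified. We give $Z:=X\times X^*$ the $\ell_2$-sum norm and write

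$$q(x,x^*):=\langle x,x^*\rangle,\qquad [(x,x^*),(y,y^*)]:=\langle x,y^*\rangle+\langle y,x^*\rangle .$$

Thus $q(z+z')=q(z)+[z,z']+q(z')$, $|[z,z']|\le\|z\|\|z'\|$ and $|q(z)|\le\frac12\|z\|^2$. A point $z$ is *monotonically related* to $L\subseteq Z$ if $q(z-l)\ge0$ for all $l\in L$. The Fitzpatrick function and the polar of $L$ are

$$\mathcal F_L(z):=\sup_{l\in L}\{[z,l]-q(l)\}=q(z)-\inf_{l\in L}q(z-l),\qquad L^\circ:=\{n\mid [n,l]\le0\ \ \forall l\in L\}.$$

We use two classical theorems for reflexive spaces [14, 17]. If $T$ is maximal monotone and $J$ is the duality map, then $T+\varepsilon J$ is onto for all $\varepsilon>0$. The sum of two maximal monotone operators is maximal when one of them is defined everywhere.

We also use the following facts from [9, Chapter 4]. UMD spaces are superreflexive. If $X$ is UMD, then so are $\ell_2(X)$ and the complexification of $X$. Finally, it suffices to test the UMD property on dyadic martingales.

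*In Sections 2 to 5, $X$ is UMD and $M$ is the graph of a maximal monotone operator $T:X\rightrightarrows X^*$.*

**Definition 1** *The derivable cone to $M$ at $m\in M$ is*

$$D_M(m):=\{l\in Z\mid \operatorname{dist}(m+tl,M)=o(t)\text{ as }t\downarrow0\}.$$

*As in [7], the tangent cone $T_M(m)$ consists of the limits, strong in $X$ and weak in $X^*$, of bounded nets $z_\beta$ with $m+t_\beta z_\beta\in M$ and $t_\beta\downarrow0$.*

The cone $D_M(m)$ is closed and lies in $T_M(m)$. As $q$ is continuous along bounded nets which converge in the above sense,

$$q(z-l)\ge0\qquad\text{for all }z\in T_M(m),\ l\in D_M(m).\tag{1}$$

Let $1\le d\le\infty$ and let $\Omega:=(\mathbb R/2\pi\mathbb Z)^d$, with its Haar probability measure. For a reflexive space $E$, put $L^2(E):=L^2(\Omega;E)$. Its dual is $L^2(E^*)$. The trigonometric polynomials, each depending on finitely many variables, are dense in it. For $y\in L^2(E)$ set

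$$\|\partial_jy\|:=\sup\{\langle y,\partial_jf\rangle\mid f\text{ an }E^*\text{-valued trigonometric polynomial},\ \|f\|\le1\}.$$

This is a convex, weakly lower semicontinuous function of $y$ with values in $[0,\infty]$. It is finite exactly when the weak derivative $\partial_jy$ exists in $L^2(E)$, and it then equals the norm of that derivative. Pairings of functions are integrated over $\Omega$, and we put

$$Q(\sigma):=\int_\Omega q(\sigma),\qquad \mathcal M:=\{\sigma\in L^2(Z)\mid\sigma(\theta)\in M\text{ for almost every }\theta\}.$$

**Lemma 2** *The set $\mathcal M$ is maximal monotone in $L^2(X)\times L^2(X^*)$ and is invariant under translations of $\Omega$.*

**Proof.** Only maximality needs proof. For this we may suppose that $X$ is uniformly convex and uniformly smooth, so that $J$ is continuous and strictly monotone. If $z^*\in Ta+Ja$ and $\tilde z^*\in T\tilde a+J\tilde a$, then

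$$\langle a-\tilde a,Ja-J\tilde a\rangle\le\langle a-\tilde a,z^*-\tilde z^*\rangle.$$

Hence $(T+J)^{-1}$ is single valued, continuous and of linear growth.

Let $(u,v)$ be monotonically related to $\mathcal M$. Define $a:=(T+J)^{-1}(v+Ju)$ and $a^*:=v+Ju-Ja$ pointwise. Then $(a,a^*)\in\mathcal M$, and so

$$0\le\langle u-a,v-a^*\rangle=-\langle u-a,Ju-Ja\rangle .$$

This gives $u=a$ and then $v=a^*$. ■

**Lemma 3** *Suppose that $\sigma\in\mathcal M$ and that $\partial_j\sigma\in L^2(Z)$ for every $j$. Then for almost every $\theta$,*

$$L(\theta):=\overline{\operatorname{span}}\{\partial_j\sigma(\theta)\mid j\ge1\}\subseteq D_M(\sigma(\theta)).$$

**Proof.** Let $\xi$ be a finitely supported rational vector and let $\partial_\xi:=\sum_j\xi_j\partial_j$. A comparison of Fourier coefficients shows that, for almost every $\theta$ and all rational $t$,

$$\sigma(\theta)+\int_0^t\partial_\xi\sigma(\theta+r\xi)\,dr=\sigma(\theta+t\xi)\in M.$$

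By the theorems of Fubini and Lebesgue, the integral equals $t\,\partial_\xi\sigma(\theta)+o(t)$ for almost every $\theta$. As the distance to $M$ is continuous, $\partial_\xi\sigma(\theta)\in D_M(\sigma(\theta))$. There are only countably many $\xi$, and the derivable cone is closed. ■

So we need to produce weakly differentiable members of $\mathcal M$. The usual resolvent does not do this.

**Example 4** Let $X=L^3[0,1]$ and $T=0$, and consider the segment $z_t^*(r):=r-t$, $0\le t\le1$, in $X^*$. Up to a positive Lipschitz factor depending only on $t$, the point $(T+J)^{-1}z_t^*$ is the function $u_t(r):=|r-t|^{1/2}\operatorname{sign}(r-t)$. Integrating between $t$ and $t'$ gives $\|u_t-u_{t'}\|\ge|t-t'|^{5/6}$. Thus no arc of the image of the segment is rectifiable.

## 3 A Convex Function Derived from the Heat Equation

Let $P_t$ be the heat semigroup on $\Omega$, which multiplies the Fourier coefficient of index $k$ by $e^{-t|k|^2}$. It is the average of the translations with respect to a symmetric probability measure $\mu_t$. On each $L^2(E)$ it is a strongly continuous contraction semigroup, and $\|\partial_jP_t\|\le t^{-1/2}$. We need the following known maximal regularity estimate.

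**Proposition 5 ([6, 20])** *Let $d\in\{1,2\}$ and let $E$ be a complex UMD space. For $1\le i,j\le d$, the operator*

$$(\mathcal Rf)(t):=\int_0^t\partial_i\partial_jP_{t-r}f(r)\,dr$$

*is bounded on $L^2(\mathbb R_+;L^2(E))$.*

Indeed, $-\Delta$ is invertible on the functions of mean zero. The periodic Mikhlin theorem [20] bounds $\partial_i\partial_j(-\Delta)^{-1}$ there, and it bounds the imaginary powers $(-\Delta)^{\mathrm ir}$ by $C(1+|r|)^2$. The Dore–Venni theorem [6] then gives the estimate on bounded time intervals. It extends to $\mathbb R_+$ because the kernel decays exponentially.

Fix $\lambda>0$ and positive weights $\alpha_0,\alpha_1,\dots$ with sum $1$, where $\alpha_j$ for $j\ge1$ belongs to the $j$th coordinate of $\Omega$. Put

$$D_0:=\lambda I,\qquad D_j:=\partial_j\ \ (j\ge1),\qquad S_t:=e^{-\lambda^2t}P_t .$$

For a function $y$ and a family $f=(f_j)_{j\ge0}$ of functions, write

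$$N(y)^2:=\sum_{j\ge0}\alpha_j\|D_jy\|^2,\qquad N_*(f)^2:=\sum_{j\ge0}\alpha_j^{-1}\|f_j\|^2 .$$

A *control* is a family $f=(f_j)$ with finitely many nonzero members, each a compactly supported step function on $\mathbb R_+$ whose values are $X$-valued trigonometric polynomials. Its *response* is

$$g^f(t):=\sum_{j\ge0}\int_0^tS_{t-r}D_jf_j(r)\,dr .$$

**Lemma 6** *There is $\kappa\ge2$, depending only on $X$, such that for every control $f$,*

$$\int_0^\infty N(g^f(t))^2\,dt\le\kappa^2\int_0^\infty N_*(f(t))^2\,dt .$$

**Proof.** We claim that convolution in time with $D_iD_jS_t$ has norm at most $\kappa$ on $L^2(\mathbb R_+;L^2(X))$, for all $i,j\ge0$. If $i=0$ or $j=0$, the norm of the kernel is at most $\lambda^2e^{-\lambda^2t}$ or $\lambda t^{-1/2}e^{-\lambda^2t}$. Both have integral less than $2$.

For $i,j\ge1$ we add the remaining variables by a random translation, following Krylov and Priola [11]. Complexify $X$. Let $P'_t$ be the heat semigroup in the variables $\theta_i,\theta_j$ alone. By Fubini's theorem, the corresponding operator $\mathcal R$ of Proposition 5 is bounded on $L^2(\mathbb R_+;L^2(X))$, with a bound depending only on $X$.

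Let $W_t$ be the Brownian motion in the other variables which generates their heat semigroup. Let $\zeta$ be an independent Cauchy variable with $\mathbb Ee^{\mathrm it\zeta}=e^{-\lambda^2|t|}$. Let $U_t$ be translation by $W_t$ followed by multiplication by $e^{\mathrm it\zeta}$. These are isometries which commute with $P'_t$ and with derivatives, and

$$\mathbb E[U_tU_r^{-1}]\,P'_{t-r}=S_{t-r}\qquad(r\le t).$$

The convolution in question is therefore $\mathbb E[U\mathcal RU^{-1}]$. This proves the claim.

With norms taken in space and time, we now have

$$\|D_ig^f\|\le\kappa\sum_j\|f_j\|\le\kappa\Big(\sum_j\alpha_j^{-1}\|f_j\|^2\Big)^{1/2}.$$

Square, multiply by $\alpha_i$ and sum over $i$. ■

The duality map satisfies $\langle x,Jx\rangle=\frac12\|x\|^2+\frac12\|Jx\|^2$. The next definition asks for a similar inequality between derivatives.

**Definition 7** *A function $\Psi:L^2(X)\to[0,\infty]$ is a regularising potential with constant $c\in(0,1]$ if it is convex, lower semicontinuous and translation invariant, if $\Psi(0)=0$, and if*

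$$c\,\big(N(y)^2+N(w)^2\big)\le\liminf_{h\downarrow0}\frac1h\langle y-S_hy,w\rangle\qquad\text{whenever }w\in\partial\Psi(y).\tag{2}$$

For trigonometric polynomials the right side of (2) is $\sum_j\langle D_jy,D_jw\rangle$. Thus $\partial\Psi$ is monotone for the $L^2$ pairing and coercive for the $H^1$ pairing. We need both properties, because $\mathcal M$ is in general not monotone for the $H^1$ pairing.

**Theorem 8** *For every choice of $d$, $\lambda$ and $(\alpha_j)$, the function*

$$\Psi(y):=\sup_{f}\int_0^\infty\Big\{N\big(S_ty+g^f(t)\big)^2-\kappa^2N_*(f(t))^2\Big\}\,dt,$$

*where $f$ ranges over all controls, is a regularising potential with constant $c=1/(4\kappa^2)$.*

**Proof.** For each $f$ the integral is convex in $y$, and it is lower semicontinuous by Fatou's lemma. Both properties pass to the supremum. The class of controls is invariant under translations of $\Omega$, and hence so is $\Psi$. The choice $f=0$ gives $\Psi\ge0$, and Lemma 6 gives $\Psi(0)=0$.

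Let $w\in\partial\Psi(y)$, so that $\Psi(y)<\infty$. Fix a finitely supported family $f=(f_j)$ of trigonometric polynomials. Use it as a constant control on $[0,h]$ and put $y_t:=S_ty+g^f(t)$. Continuing after time $h$ with an arbitrary control, we find

$$\Psi(y)\ge\int_0^hN(y_t)^2\,dt-h\kappa^2N_*(f)^2+\Psi(y_h).$$

Since $\Psi(y_h)\ge\Psi(y)+\langle y_h-y,w\rangle$, it follows that

$$\langle y-S_hy,w\rangle\ge\int_0^hN(y_t)^2\,dt+\langle g^f(h),w\rangle-h\kappa^2N_*(f)^2 .$$

Divide by $h$ and let $h\downarrow0$. We have $y_t\to y$ and $g^f(h)/h\to\sum_jD_jf_j$ in $L^2(X)$, and $N$ is lower semicontinuous. The right side of (2) is therefore at least

$$N(y)^2+\sum_j\big\{\langle D_jf_j,w\rangle-\kappa^2\alpha_j^{-1}\|f_j\|^2\big\}.$$

The supremum of this expression over $f$ is $N(y)^2+N(w)^2/(4\kappa^2)$. ■

## 4 Sobolev Maps into the Graph of $T$

We now solve Minty's equation with $\partial\Psi$ in the place of the duality map.

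**Theorem 9** *Let $\Psi$ be a regularising potential with constant $c$. Let $\ell\in L^2(Z)$ and $m\in\mathcal M$, and suppose that*

$$R^2:=\alpha_0^{-1}\lambda^2\|\ell-m\|^2+\sum_{j\ge1}\alpha_j^{-1}\|\partial_j\ell\|^2<\infty .$$

*Then there is $\tau=(y,-w)$ with $w\in\partial\Psi(y)$ such that*

$$\sigma:=\ell+\tau\in\mathcal M,\qquad N(\tau)\le 2R/c,\qquad Q(\partial_j\tau)\le0\quad(j\ge1).\tag{3}$$

**Proof.** *Step 1: approximate solutions.* Let $\mathcal T$ be the operator with graph $\mathcal M$, and let $\mathcal J$ be the duality map of $L^2(X)$. For $\varepsilon>0$, the operator $\mathcal T_\varepsilon:=(\mathcal T^{-1}+\varepsilon\mathcal J^{-1})^{-1}$ is maximal monotone and defined everywhere. Let $\mathcal M_\varepsilon$ be the graph of $\mathcal T_\varepsilon+\varepsilon\mathcal J$. This set is monotone and translation invariant.

Every $m'=(a,a^*)\in\mathcal M$ is the norm limit, as $\varepsilon\downarrow0$, of points $m'_\varepsilon\in\mathcal M_\varepsilon$. Indeed, take $m'_\varepsilon=(b,b^*)$ with $b\in a+\varepsilon\mathcal J^{-1}a^*$ and $b^*\in a^*+\varepsilon\mathcal Jb$.

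Using Fejér means, choose trigonometric polynomials $\ell_\varepsilon=(e_\varepsilon,e_\varepsilon^*)$ with $\ell_\varepsilon\to\ell$ and $\|\partial_j\ell_\varepsilon\|\le\|\partial_j\ell\|$. The operator $\mathcal T_\varepsilon+\partial\Psi(\cdot-e_\varepsilon)$ is maximal monotone. Its sum with $\varepsilon\mathcal J$ therefore takes the value $e_\varepsilon^*$. This yields

$$\tau_\varepsilon=(y_\varepsilon,-w_\varepsilon),\qquad w_\varepsilon\in\partial\Psi(y_\varepsilon),\qquad \sigma_\varepsilon:=\ell_\varepsilon+\tau_\varepsilon\in\mathcal M_\varepsilon .$$

Let $R_\varepsilon$ be the number $R$ formed from $\ell_\varepsilon$ and $m_\varepsilon$. Then $\limsup R_\varepsilon\le R$.

*Step 2: the estimate.* In this step we omit the index $\varepsilon$. The function $\sigma$ and all its translates lie in one monotone set. Hence

$$[\sigma-P_h\sigma,\sigma]=\int_\Omega Q\big(\sigma-\sigma(\cdot+\theta)\big)\,d\mu_h(\theta)\ge0 .$$

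Also $Q(\sigma-m)\ge0$. Substituting $\sigma=\ell+\tau$ and using the symmetry of $P_h$, we obtain

$$-\tfrac12[\tau-P_h\tau,\tau]\le\tfrac12[\ell-P_h\ell,\ell]+[\ell-P_h\ell,\tau],\qquad -Q(\tau)\le Q(\ell-m)+[\ell-m,\tau].$$

On the other hand,

$$\langle y-S_hy,w\rangle=-(1-e^{-\lambda^2h})\,Q(\tau)-\tfrac12e^{-\lambda^2h}[\tau-P_h\tau,\tau].$$

Put $r_0:=\lambda(\ell-m)$ and $r_j:=\partial_j\ell$ for $j\ge1$. As $\ell$ is a trigonometric polynomial, we may divide by $h$ and let $h\downarrow0$. By (2),

$$cN(\tau)^2\le\sum_{j\ge0}Q(r_j)+[r_0,D_0\tau]-\sum_{j\ge1}[\partial_j^2\ell,\tau],$$

where the sums are finite. So $N(\tau)<\infty$, and we may integrate by parts in the last sum. The Cauchy–Schwarz inequality then gives

$$cN(\tau)^2\le\tfrac12R^2+R\,N(\tau).$$

Since $c\le1$, this implies $N(\tau)\le2R/c$.

*Step 3: the limit.* The argument here is that of Brezis, Crandall and Pazy [4]. By Step 2 the functions $\tau_\varepsilon$ are bounded in $L^2(Z)$. Choose a sequence $\varepsilon\downarrow0$ along which $\tau_\varepsilon\to\tau=(y,-w)$ weakly and $\langle y_\varepsilon,w_\varepsilon\rangle\to\gamma$. Then $N(\tau)\le2R/c$. Since $\langle y_\varepsilon,w_\varepsilon\rangle=\Psi(y_\varepsilon)+\Psi^*(w_\varepsilon)$, we have

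$$\gamma\ge\Psi(y)+\Psi^*(w)\ge\langle y,w\rangle.\tag{4}$$

Put $\sigma:=\ell+\tau$. For every $m'\in\mathcal M$,

$$0\le\lim Q(\sigma_\varepsilon-m'_\varepsilon)=Q(\sigma-m')-\big(\gamma-\langle y,w\rangle\big).$$

So $\sigma\in\mathcal M$ by Lemma 2. Taking $m'=\sigma$ now forces equality in (4), which means that $w\in\partial\Psi(y)$.

Finally, $\partial\Psi$ is monotone and commutes with translations. Hence $Q(\tau(\cdot+\theta)-\tau)\le0$ for all $\theta$. Passing to the limit in difference quotients gives $Q(\partial_j\tau)\le0$. ■

For the rest of this section $d$ is finite, $\alpha_j=1/(d+1)$ and $\|\nabla\sigma\|^2:=\sum_{j=1}^d\|\partial_j\sigma\|^2$.

**Theorem 10** *There is a constant $C$, depending only on $X$ and $d$, such that for every $\ell\in H^1(\Omega;Z)$ some $\sigma\in\mathcal M$ satisfies*

$$\|\sigma-\ell\|\le C\|\operatorname{dist}(\ell,M)\|_{L^2},\qquad\|\nabla\sigma\|\le C\|\nabla\ell\| .$$

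**Proof.** Put $\delta:=\|\operatorname{dist}(\ell,M)\|_{L^2}$. If $\delta=0$, take $\sigma=\ell$. If $\ell$ is constant, a constant $\sigma$ will do. Otherwise, by approximating $\ell$ with simple functions, choose $m\in\mathcal M$ with $\|\ell-m\|\le2\delta$. Apply Theorems 8 and 9 with $\lambda:=\|\nabla\ell\|/\delta$. They give

$$\lambda^2\|\tau\|^2+\|\nabla\tau\|^2\le20\,c^{-2}(d+1)^2\|\nabla\ell\|^2 .$$

Both estimates follow, since $c$ does not depend on $\lambda$. ■

**Theorem 11** *Suppose that $X=\mathbb R^d\times Y$ with $Y$ UMD. Let $m_0\in M$, and let $U$ be the ball of radius $\rho>0$ about $\pi(m_0)$. Then there is a section $\sigma\in H^1(U;Z)$ with*

$$\frac1{|U|}\int_U\Big\{\rho^{-2}\|\sigma(p)-m_0\|^2+\|\nabla\sigma(p)\|^2\Big\}\,dp\le C,$$

*where $C$ depends only on $Y$ and $d$.*

**Proof.** Replacing $M$ by $(M-m_0)/\rho$, we may assume that $m_0=0$ and $\rho=1$. Take $\lambda=1$. Let $\Psi_Y$ be the potential of Theorem 8 for $Y$, and put

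$$\Psi(s,y):=\tfrac12\|s\|^2+\Psi_Y(y).$$

For $s\in L^2(\mathbb R^d)$, Parseval's identity gives $h^{-1}\langle s-S_hs,s\rangle\to\sum_j\|D_js\|^2\ge N(s)^2$. So $\Psi$ is a regularising potential for $X$.

Choose a smooth $\phi:\Omega\to\mathbb R^d$ with $\phi(\theta)=\theta$ for $|\theta|<1$. Apply Theorem 9 with $\ell=(\phi,0;0,0)$ and $m=0$. By the form of $\partial\Psi$, the two $\mathbb R^d$ components of $\tau$ are opposite. Thus $\pi(\sigma)=\phi$, and the restriction of $\sigma$ to $U$ is a section. The estimate follows from (3). ■

**Corollary 12** *There is a constant $C$, depending only on $X$, such that any $a,b\in M$ are joined by a curve in $M$ of length at most $C\|a-b\|$.*

**Proof.** Let $d=1$ and $r:=\|a-b\|$. Choose a smooth $\beta:\Omega\to[0,1]$ which takes each of the values $0$ and $1$ on an arc of measure at least $1/3$, and other values only on a set of measure $\eta$. Apply Theorem 10 to $\ell:=a+\beta(b-a)$. Then $\|\sigma-\ell\|\le C\sqrt\eta\,r$, and the continuous representative of $\sigma$ takes all its values in the closed set $M$. Fixing $\eta$ small, we obtain a curve in $M$ of length at most $C_1r$ whose ends lie within $r/4$ of $a$ and of $b$. Here $C_1\ge1$ depends only on $X$.

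Start with the straight segment from $a$ to $b$, parametrised on $[0,r]$. Replace it by this curve on the middle half of the interval and by two straight segments on the outer quarters, each at constant speed. Repeat the operation on every new straight segment. The resulting paths are $2C_1$-Lipschitz, and the changes after step $k$ take place within intervals of length $4^{-k}r$. They converge uniformly to a $2C_1$-Lipschitz path in $M$ from $a$ to $b$. ■

## 5 The Tangent and Normal Cones to the Graph of $T$

Let $\mathcal H\subseteq Z$ be a separable Hilbert space, continuously embedded and normalised so that $\|n\|\le\|n\|_{\mathcal H}$. Every countable subset of $Z$ lies in such a space. The dual seminorm

$$|z|_-:=\sup\{[n,z]\mid\|n\|_{\mathcal H}\le1\}$$

is Hilbertian and satisfies $|z|_-\le\|z\|$. It is a norm when $\mathcal H$ is dense.

A closed monotone set $L$ in a reflexive space is maximal exactly when $\inf_{l\in L}\{q(l-n)+\frac15\|l-n\|^2\}\le0$ for every $n\in Z$. This is a form of Minty's criterion. The next theorem establishes its analogue for test vectors in $\mathcal H$.

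**Theorem 13** *For a dense set of points $m\in M$ there is a closed linear subspace $L\subseteq D_M(m)$ such that*

$$\inf_{l\in L}\Big\{q(l-n)+\tfrac15|l-n|_-^2\Big\}\le0\qquad\text{for all }n\in\mathcal H.\tag{5}$$

**Proof.** Write $p(z):=q(z)+\frac15|z|_-^2$, a continuous quadratic form on $Z$.

*Step 1: a linear change of the graph.* Let $\iota_1:\mathcal H\to X$ and $\iota_2:\mathcal H\to X^*$ be the components of the inclusion. The operators $A:=\iota_2\iota_2^*:X\to X^*$ and $B:=\iota_1\iota_1^*:X^*\to X$ are bounded and monotone. Define an isomorphism of $Z$ by

$$\Theta(x,x^*):=\big(x+B(x^*+Ax),\ x^*+Ax\big).$$

Then $\Theta M$ is the graph of $((T+A)^{-1}+B)^{-1}$, and so is maximal monotone. For $z=(x,x^*)$ we have

$$q(\Theta z)=q(z)+\|\iota_2^*x\|_{\mathcal H}^2+\|\iota_1^*(x^*+Ax)\|_{\mathcal H}^2$$

and

$$|z|_-=\|\iota_1^*x^*+\iota_2^*x\|_{\mathcal H}\le\|\iota_1^*(x^*+Ax)\|_{\mathcal H}+2\|\iota_2^*x\|_{\mathcal H}.$$

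It follows that $p(z)\le q(\Theta z)$.

*Step 2: the choice of $\ell$.* Take $d=\infty$, $\lambda=1$ and $\alpha_j=2^{-j-1}$. Fix $m_0\in M$ and $\eta>0$. Let $\mathcal D$ be a countable dense subset of $L^2(\mathcal H)$ consisting of trigonometric polynomials and containing $0$. Choose a sequence $(n_j)_{j\ge1}$ in $\mathcal D$ in which every member of $\mathcal D$ occurs infinitely often, and such that $n_j$ depends only on $\theta_1,\dots,\theta_{j-1}$. Put

$$\ell:=m_0+\sum_{k\ge1}a_kn_k\sin\theta_k .$$

The numbers $a_k>0$ are chosen in turn, so small that the $k$th term $\nu_k$ satisfies

$$N_*\big((D_j\nu_k)_{j\ge0}\big)\le2^{-k}\eta,\qquad\|\partial_j\nu_k\|_{L^2(\mathcal H)}\le2^{-k}a_j\quad(1\le j<k).$$

The terms with $k<j$ do not depend on $\theta_j$. Hence

$$\big\|a_j^{-1}\partial_j\ell-n_j\cos\theta_j\big\|_{L^2(\mathcal H)}\le2^{-j}.\tag{6}$$

Apply Theorems 8 and 9 to $\Theta M$, $\Theta\ell$ and the constant function $\Theta m_0$, for which $R\le\|\Theta\|\eta$. Then apply $\Theta^{-1}$ to the solution. We obtain $\sigma\in\mathcal M$, with all partial derivatives in $L^2(Z)$, such that

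$$\|\sigma-m_0\|\le C\eta,\qquad\int_\Omega p(\partial_j\sigma-\partial_j\ell)\le0\quad(j\ge1).\tag{7}$$

The constant $C$ does not depend on $\eta$.

*Step 3: from integrals to points.* Let $L(\theta)$ be as in Lemma 3. By (1), $q\ge0$ on $L(\theta)$ for almost every $\theta$. For such $\theta$ and for $n\in\mathcal H$, put

$$G(\theta,n):=\inf_{l\in L(\theta)}p(l-n).$$

The infimum may be taken over the rational combinations of the $\partial_j\sigma(\theta)$, so $G$ is measurable in $\theta$. The choice $l=0$ gives $G(\theta,n)\le\|n\|_{\mathcal H}^2$. Also, for $l\in L(\theta)$,

$$p(l-n)=q(l)-q(n)-[n,l-n]+\tfrac15|l-n|_-^2\ge-\tfrac74\|n\|_{\mathcal H}^2 .$$

Moreover $G(\theta,tn)=t^2G(\theta,n)$ for real $t$. The function $G(\theta,\cdot)-p$ is an infimum of affine functions, hence concave, and it is bounded by a multiple of $\|n\|_{\mathcal H}^2$. Therefore, with an absolute constant $C'$,

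$$|G(\theta,n)-G(\theta,n')|\le C'\big(\|n\|_{\mathcal H}+\|n'\|_{\mathcal H}\big)\|n-n'\|_{\mathcal H}.\tag{8}$$

Since $a_j^{-1}\partial_j\sigma(\theta)\in L(\theta)$, (7) gives $\int G(\theta,a_j^{-1}\partial_j\ell(\theta))\,d\theta\le0$. Fix $n\in\mathcal D$ and let $j\to\infty$ through the indices with $n_j=n$. By (6) and (8),

$$\limsup_j\int_\Omega G(\theta,n(\theta))\cos^2\theta_j\,d\theta\le0 .$$

The functions $\cos^2\theta_j$ tend to $\frac12$ weak$^*$ in $L^\infty(\Omega)$. Thus $\int G(\theta,n(\theta))\,d\theta\le0$. By (8) this holds for every $n\in L^2(\mathcal H)$.

Apply it to a fixed vector of $\mathcal H$ multiplied by the characteristic function of an arbitrary measurable set. Using separability and (8), we conclude that for almost every $\theta$ we have $G(\theta,n)\le0$ for all $n\in\mathcal H$. By (7), some such $\theta$ also satisfies the conclusion of Lemma 3 and $\|\sigma(\theta)-m_0\|\le C\eta$. Take $m:=\sigma(\theta)$ and $L:=L(\theta)$. As $m_0$ and $\eta$ were arbitrary, these points are dense in $M$. ■

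**Corollary 14** *Let $m$ and $L$ be as in Theorem 13.*

1. *We have $\mathcal F_L\ge q$ on $\mathcal H+L$, with equality on $T_M(m)\cap(\mathcal H+L)$. The latter set is monotone.*
2. *Every $n\in\mathcal H$ which is monotonically related to $L$ lies in the closure of $L$ for the seminorm $|\cdot|_-$.*
3. *Every $n\in T_M(m)^\circ\cap\mathcal H$ satisfies $q(n)\le0$.*

**Proof.** The function $\mathcal F_L-q$ is invariant under translation by $L$. It is nonnegative on $\mathcal H$ by (5), and nonpositive on $T_M(m)$ by (1). For $z,z'\in T_M(m)\cap(\mathcal H+L)$, convexity of $\mathcal F_L$ then gives

$$\tfrac14q(z-z')=\tfrac12q(z)+\tfrac12q(z')-q\big(\tfrac{z+z'}2\big)\ge\tfrac12\mathcal F_L(z)+\tfrac12\mathcal F_L(z')-\mathcal F_L\big(\tfrac{z+z'}2\big)\ge0 .$$

This proves 1. Assertion 2 is immediate from (5). In 3, we have $[n,l]=0$ for all $l\in L$, because $L$ is linear. Hence $q(l-n)=q(l)+q(n)\ge q(n)$, and (5) applies. ■

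**Remark 15** The inequality in 3 is obtained in [7, Lemma 34], for all polar vectors, under the hypothesis that $T_M(m)$ is maximal monotone. If $X$ is a separable Hilbert space, we may take $\mathcal H=Z$, and then $|\cdot|_-=\|\cdot\|$. In that case 2 says that $L$ is maximal monotone, and (1) gives $T_M(m)=D_M(m)=L$. This is the consequence of Mignot's theorem recalled in the introduction.

## 6 A Characterisation of UMD Spaces

We finish by showing that Theorem 11 requires the UMD property. In this section $X$ is an arbitrary Banach space. A *node of level* $n$ is a sequence $t\in\{\pm1\}^{n-1}$. For $\epsilon\in\{\pm1\}^N$, let $\epsilon(n):=(\epsilon_1,\dots,\epsilon_{n-1})$ be the node of level $n$ which it determines. We first turn a badly conditional martingale into an orthogonal system.

**Lemma 16** *Suppose that $X$ is not UMD, and let $K>0$. Then there are integers $N$ and $r$, real numbers $c_1,\dots,c_N$, and vectors $x_t\in Y:=\ell_2^r(X)$ and $x_t^*\in Y^*$, indexed by the nodes of level at most $N$, such that:*

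1. *$\langle x_t,x^*_{t'}\rangle=0$ for $t\ne t'$, and $\langle x_t,x_t^*\rangle=c_n$ for $t$ of level $n$;*
2. *$\|\sum_n\epsilon_nx_{\epsilon(n)}\|\le1$ and $\|\sum_n\epsilon_nx^*_{\epsilon(n)}\|\le1$ for every $\epsilon\in\{\pm1\}^N$;*
3. *$\Gamma:=\sum_{c_n>0}c_n\ge K$.*

**Proof.** Write $\Delta_nf$ for the martingale differences of a function $f$ on $\{\pm1\}^N$. Since $X$ is not UMD, duality provides $N$ and functions $f:\{\pm1\}^N\to X$ and $f^*:\{\pm1\}^N\to X^*$, of mean zero and $L^2$ norm at most $1$, such that the numbers $c_n:=\mathbb E\langle\Delta_nf,\Delta_nf^*\rangle$ satisfy $\sum|c_n|\ge2K$. Changing the sign of $f^*$ if necessary, we obtain 3.

Let $\mathcal G$ be the automorphism group of the rooted binary tree with leaves $\{\pm1\}^N$, with its uniform probability measure. The space $Y:=L^2(\mathcal G;X)$ is isometric to $\ell_2^r(X)$ with $r=|\mathcal G|$. For $t$ of level $n$ and $\omega\in\mathcal G$, put

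$$x_t(\omega):=(\Delta_nf)(\omega\epsilon),\qquad x_t^*(\omega):=(\Delta_nf^*)(\omega\epsilon),$$

where $\epsilon$ is any leaf which begins with $(t,+1)$. Automorphisms take siblings to siblings. Hence, for every leaf $\epsilon$,

$$\sum_n\epsilon_nx_{\epsilon(n)}(\omega)=f(\omega\epsilon),$$

and similarly for $f^*$. As $\omega\epsilon$ is uniformly distributed on the leaves, we obtain 2 and the identity $\langle x_t,x_t^*\rangle=c_n$.

Now let $t\ne t'$, with the level $n'$ of $t'$ at least that of $t$. Let $\omega_0\in\mathcal G$ change the sign of coordinate $n'$ in the leaves which begin with $t'$. The substitution $\omega\mapsto\omega\omega_0$ fixes $x_t$ and $x_t^*$, and it reverses the signs of $x_{t'}$ and $x_{t'}^*$. So $\langle x_t,x_{t'}^*\rangle=\langle x_{t'},x_t^*\rangle=0$. ■

Averaging 2 over the leaves which begin with $(t,+1)$, and over those which begin with $(t,-1)$, shows also that $\|x_t\|\le1$ and $\|x_t^*\|\le1$.

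**Lemma 17** *Suppose that $X$ is not UMD. Let $U\subseteq\mathbb R^2$ be an open disc and let $\delta>0$. Then there are a space $Y=\ell_2^r(X)$, a bounded symmetric monotone linear operator $A:Y\to Y^*$ and a smooth map $g:\mathbb R^2\to Y$ such that*

$$\|Ag(s)\|\le\delta,\qquad\big\langle g(s)-g(s'),A(g(s)-g(s'))\big\rangle\le\delta^2|s-s'|^2\tag{9}$$

*for all $s,s'$, and such that every $(u,v)\in W^{1,1}(U;Y\times Y^*)$ with $v=A(u-g)$ almost everywhere satisfies*

$$I:=\sum_{i=1}^2\int_U\big(\|\partial_iu\|+\|\partial_iv\|\big)\ge\frac1\delta .$$

**Proof.** Fix a nonzero $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$. Apply Lemma 16 with $K\ge1$ so large that $\delta^2\sqrt K\int\chi^2\ge16$. Write $c_t:=c_n$ for $t$ of level $n$, and let $\mathcal P$ be the set of nodes with $c_t>0$. Put $i(n):=1$ if $c_n>0$ and $i(n):=2$ otherwise. Choose $0<\eta\le2^{-N}$ with $\eta\int\chi\le\frac14\int\chi^2$.

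Let $\beta:\mathbb R\to[-1,1]$ be smooth and periodic, of mean zero, with $|\beta|=1$ outside a set of density less than $1/(2N)$. Let $B$ be a periodic primitive of $\beta$. For frequencies $k_n$ to be chosen, and for $t$ of level $n$, define

$$\beta_n(s):=\beta(k_ns_{i(n)}),\qquad\phi_t:=\prod_{j<n}\frac{1+t_j\beta_j}2,$$

$$h_t:=\chi\phi_t\beta_n,\qquad\gamma_t(s):=\chi(s)\phi_t(s)\,\frac{B(k_ns_{i(n)})}{k_n}.$$

The function $\phi_t$ involves only $k_1,\dots,k_{n-1}$. We may therefore choose $k_1,\dots,k_N$ in turn so large that

$$|\gamma_t|+|\nabla\gamma_t-h_te_{i(n)}|\le\eta,\qquad\int_{\{|\beta_n|\ne1\}}\chi^2\le\frac1{2N}\int\chi^2,\tag{10}$$

where $e_1,e_2$ is the standard basis of $\mathbb R^2$.

The $\phi_t$ of any one level are nonnegative and have sum $1$. At a point where every $|\beta_n|=1$, exactly one of them is nonzero. So for each level $n$,

$$\sum_{t\text{ of level }n}|h_t|\le\chi,\qquad\sum_{t\text{ of level }n}\int h_t^2\ge\frac12\int\chi^2 .\tag{11}$$

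Moreover, $\sum_th_t(s)x_t$ is $\chi(s)$ times the expectation of $\sum_n\epsilon_nx_{\epsilon(n)}$ for independent signs $\epsilon_n$ with means $\beta_n(s)$. The same holds for the $x_t^*$. Thus

$$\Big\|\sum_th_tx_t\Big\|\le1,\qquad\Big\|\sum_th_tx_t^*\Big\|\le1\qquad\text{everywhere}.\tag{12}$$

Put $a:=\delta/(2\sqrt\Gamma)$ and define

$$Ay:=\sum_{t\in\mathcal P}c_t^{-1}\langle y,x_t^*\rangle\,x_t^*,\qquad g:=a\sum_{t\in\mathcal P}\gamma_tx_t .$$

Then $Ax_t=x_t^*$ for $t\in\mathcal P$. There are fewer than $2^N$ nodes, so $\|Ag\|\le a2^N\eta\le\delta$. By (10) and (11), the $\gamma_t$ of one level form a $2$-Lipschitz map into Euclidean space. Hence

$$\big\langle g(s)-g(s'),A(g(s)-g(s'))\big\rangle=a^2\sum_{t\in\mathcal P}c_t|\gamma_t(s)-\gamma_t(s')|^2\le4a^2\Gamma|s-s'|^2 .$$

This proves (9).

Now let $(u,v)$ be as in the statement, and put $w_t:=\langle u,x_t^*\rangle-\langle x_t,v\rangle$. By (12),

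$$\sum_t\int h_t\,\partial_1w_t\le I.$$

For $t\notin\mathcal P$, (10) gives $|h_t-\partial_2\gamma_t|\le\eta$ and $|\partial_1\gamma_t|\le\eta$. Since $\gamma_t$ has compact support in $U$, we also have $\int\partial_2\gamma_t\,\partial_1w_t=\int\partial_1\gamma_t\,\partial_2w_t$. Therefore

$$\Big|\int h_t\,\partial_1w_t\Big|\le\eta\int_U\big(|\partial_1w_t|+|\partial_2w_t|\big)\le\eta I .$$

Together these nodes contribute at most $I$ in absolute value.

For $t\in\mathcal P$, the equation $v=A(u-g)$ gives $w_t=\langle x_t,Ag\rangle=ac_t\gamma_t$. Using (10) and (11), we conclude that

$$2I\ge a\sum_{t\in\mathcal P}c_t\int h_t\,\partial_1\gamma_t\ge a\Gamma\Big(\frac12\int\chi^2-\eta\int\chi\Big)\ge\frac{\delta\sqrt\Gamma}8\int\chi^2\ge\frac2\delta.\qquad■$$

**Theorem 18** *For a real Banach space $X$ the following are equivalent.*

1. *$X$ is UMD.*
2. *For every finite $d$ and every maximal monotone operator on $\mathbb R^d\times\ell_2(X)$, the Minty map has an $H^1$ section over every ball of $\mathbb R^d$.*
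3. *For every maximal monotone operator on $\mathbb R^2\times\ell_2(X)$, the Minty map has a $W^{1,1}$ section over some open disc.*

*When $X$ is not UMD, the operator violating 3 may be chosen so that its Minty map is onto.*

**Proof.** Theorem 11 shows that 1 implies 2, and clearly 2 implies 3.

Suppose that $X$ is not UMD. Let $(U_k)_{k\ge1}$ list the discs with rational centre and radius, each infinitely often. Take $Y_k$, $A_k$ and $g_k$ from Lemma 17 for $U_k$ and $\delta=2^{-k}$. The $\ell_2$-sum $Y$ of the $Y_k$ is isometric to $\ell_2(X)$. Define a subset of $(\mathbb R^2\times Y)\times(\mathbb R^2\times Y^*)$ by

$$M:=\big\{(s,y;s,y^*)\ \big|\ y_k^*=A_k(y_k-g_k(s))\text{ for all }k\big\}.$$

By (9), $b(s):=(A_kg_k(s))_k$ belongs to $Y^*$. So $(s,0;s,-b(s))\in M$ for every $s$, and $\pi$ is onto.

As $A_k$ is symmetric and monotone, $\langle e,A_k(e-e')\rangle\ge-\frac14\langle e',A_ke'\rangle$ for all $e,e'\in Y_k$. For points $m,m'\in M$ with first components $s,s'$, it follows from (9) that

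$$q(m-m')\ge|s-s'|^2-\frac14\sum_k4^{-k}|s-s'|^2\ge0 .$$

Thus $M$ is monotone.

For fixed $s$, let $M_s:=\{(y,y^*)\mid(s,y;s,y^*)\in M\}$. This is the graph of the subdifferential of the proper, lower semicontinuous, convex function

$$y\mapsto\tfrac12\sum_k\langle y_k,A_ky_k\rangle-\langle y,b(s)\rangle .$$

So $M_s$ is maximal monotone, by Rockafellar's theorem [15], which holds in every Banach space. Let $(s_0,y_0;s_0^*,y_0^*)$ be monotonically related to $M$, and put $s:=(s_0+s_0^*)/2$. Then

$$\langle y-y_0,y^*-y_0^*\rangle\ge\tfrac14|s_0-s_0^*|^2\qquad\text{for all }(y,y^*)\in M_s .$$

Hence $(y_0,y_0^*)\in M_s$. Inserting this point gives $s_0=s_0^*=s$. So $M$ is maximal.

Suppose that $\sigma$ is a $W^{1,1}$ section over an open disc. Then $s\mapsto\sigma(2s)$ is defined on a disc $U$ which equals $U_k$ for infinitely many $k$. For each such $k$, its components $(u_k,v_k)$ in $Y_k\times Y_k^*$ satisfy $v_k=A_k(u_k-g_k)$. By Lemma 17 the $L^1$ norms of their partial derivatives have sum at least $2^k$. These sums are bounded by a fixed multiple of the $W^{1,1}$ norm of $\sigma$, which is a contradiction. ■

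**Remark 19** There are superreflexive spaces $X$ which are not UMD [3], and $\ell_2(X)$ is then superreflexive as well. So in Theorem 11 the UMD hypothesis cannot be replaced by reflexivity, or even by uniform convexity.

## 7 Conclusion

Reflexivity allows one to solve Minty's equation. The UMD property allows one to choose its solutions with a derivative in the parameters, and by Theorem 18 no weaker condition on $X$ does so for all operators on $\mathbb R^2\times\ell_2(X)$. In UMD spaces this yields rectifiable curves, Sobolev surfaces and linear spaces of tangent vectors in every maximal monotone graph, with no differentiability hypothesis on the operator.

Two matters are not settled here. The converse uses $\ell_2(X)$, and we do not know whether $X$ itself would suffice. Also, Theorem 13 does not establish that the whole cone $T_M(m)$ is maximal monotone when $X$ is not a Hilbert space, since its conclusion is confined to test vectors from the prescribed space $\mathcal H$.
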